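# AN ELEMENTARY CONVERGENCE PROOF FOR A SMOOTHING NEWTON METHOD FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Zheng and Liu for a smoothing Newton method applied to complementarity problems with a continuously differentiable $P_0$-function. If the weight $t$ in the smoothing function is positive, the residuals tend to zero. If, moreover, the solution set is nonempty and bounded, the iterates are bounded and approach it. Boundedness is obtained by minimizing a sum of squares on a compact set, without the mountain pass theorem or degree theory. An example shows that the theorem fails for $t=0$. We also show that the superlinear rate claimed for the original method is false, and we recover it under the usual nonsingularity condition by changing the forcing term.

*AMS Mathematics Subject Classification:* 90C33, 65K05.

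*Key words and phrases:* Complementarity problem, $P_0$-function, smoothing Newton method, bounded iterates, global convergence.

## 1. Introduction

Throughout, $F:R^n\to R^n$ is a continuously differentiable $P_0$-function, and we seek $x\in R^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

A smoothing Newton method embeds (1.1) in a family of smooth equations whose parameter is driven to zero. Qi, Sun and Zhou [9] treated this parameter as an unknown of the Newton system. Sun [13], Huang, Han, Xu and Zhang [5], and Huang, Qi and Sun [6] studied related methods whose iterates stay bounded when the solution set is nonempty and bounded. Zheng and Liu [14] introduced a smoothing function containing a product term with weight $t$. Their main result, [14, Theorem 3], asserts global convergence and boundedness of the iterates under the same assumption.

Boundedness is the difficult part, and the proofs known to us follow one of two routes. The first, due to Facchinei [2] and Facchinei and Kanzow [3], applies the mountain pass theorem to a merit function. Zheng and Liu take this route and refer to [5] for the details. The second uses the results of Gowda and Sznajder [4] and Ravindran and Gowda [11] on limits of injective maps, which rest on degree theory.

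We keep from [4, 11] the idea that injectivity is what confines the iterates. The smoothed maps, however, also have nonsingular Jacobians. Degree theory can therefore be replaced by the minimization step from a textbook proof of the inverse function theorem [12, Theorem 2-11]. Our contribution to the proof is this replacement, together with a shorter treatment of the iteration. The results are as follows.

(a) For $t>0$ we prove all of [14, Theorem 3] from the definition of a $P_0$-function, using only compactness and differential calculus. The boundedness argument takes one paragraph. We need no theory of $P_0$-matrices, no invariant neighborhood, and no monotonicity of the smoothing parameter.

(b) The value $t=0$ is admitted in the definitions of [14], although the proofs there use $t>0$. We show that the theorem is false for $t=0$.

(c) The superlinear and quadratic rates stated in [14, Theorem 4] are also false. For $t>0$ they hold, under the hypotheses of that theorem, once the forcing term is made quadratically small as in [9].

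Section 2 describes the method and shows that it is well defined. Section 3 proves the main theorem and then discusses rates. Section 4 contains two examples.

We write $S$ for the solution set of (1.1), $R_{++}=(0,\infty)$, and $\|\cdot\|$ for the Euclidean norm. Points of $R\times R^n$ are written $z=(\mu,x)$. The closure and boundary of a set $U$ are $\overline U$ and $\partial U$.

## 2. Preliminaries and smoothing method

**Definition 1.** $F$ is a *$P_0$-function* if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

Fix $t\ge0$ and $\sigma\in(0,1]$, and let $p(\mu,s)=s+\sqrt{s^2+\mu^2}$. The smoothing function of [14] is

$$\phi(\mu,a,b)=\Big[a+b-\sqrt{(a-b)^2+\mu^2}\Big]+t\,p(\mu,a)\,p(\mu,b). \tag{2.1}$$

Define $\Phi_\mu:R^n\to R^n$ and $H:R^{n+1}\to R^{n+1}$ by

$$(\Phi_\mu(x))_i=\phi(\mu,x_i,F_i(x)),\qquad H(\mu,x)=(\sigma\mu,\Phi_\mu(x)).$$

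The number $\phi(0,a,b)=2\min\{a,b\}+4t\max\{a,0\}\max\{b,0\}$ has the sign of $\min\{a,b\}$. Hence $\Phi_0^{-1}(0)=S$ and $H^{-1}(0)=\{0\}\times S$.

The map $H$ is locally Lipschitz, and it is continuously differentiable where $\mu>0$. There $p$ and $\partial p/\partial s$ are positive, and so are the derivatives $1\mp(a-b)/\sqrt{(a-b)^2+\mu^2}$ of the bracket in (2.1) with respect to $a$ and $b$. Thus

$$\phi_a'>0,\qquad \phi_b'>0\qquad(\mu>0). \tag{2.2}$$

The next lemma is a standard consequence of (2.2); compare [7].

**Lemma 1.** *For $\mu>0$, the map $\Phi_\mu$ is injective, and the matrices $\Phi_\mu'(x)$ and $H'(\mu,x)$ are nonsingular for every $x$.*

*Proof.* Given $x\ne y$, take $i$ from Definition 1. Exchanging $x$ and $y$ if necessary, we have $x_i>y_i$ and $F_i(x)\ge F_i(y)$. Then $(\Phi_\mu(x))_i>(\Phi_\mu(y))_i$ by (2.2).

Given $v\ne0$, apply Definition 1 to $x+v/m$ and $x$ for $m=1,2,\dots$. Some index $i$ occurs infinitely often, and in the limit it satisfies $v_i\neq0$ and $v_i(F'(x)v)_i\ge0$. Hence

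$$v_i(\Phi_\mu'(x)v)_i=\phi_a'v_i^2+\phi_b'v_i(F'(x)v)_i>0,$$

so $\Phi_\mu'(x)v\ne0$. Finally, $H'$ is block triangular with diagonal blocks $\sigma$ and $\Phi_\mu'$. □

**Algorithm 2.1.**

*Step 0.* Choose $\delta,\tau,\gamma\in(0,1)$ and $z^0=(\mu_0,x^0)\in R_{++}\times R^n$ with $\eta:=1-\gamma\mu_0>0$. Choose $\beta\in(0,\mu_0]$ and put $\bar\mu=(\beta,0)$. Choose a nondecreasing function $r$ on $R_{++}$ with $0<r(s)\le\gamma s$. Set $k=0$.

*Step 1.* Compute $d(z^k)$, where $d(z)$ is the solution of

$$H(z)+H'(z)d(z)=r(\|H(z)\|)\,\bar\mu. \tag{2.3}$$

*Step 2.* Let $\lambda_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which $z=z^k$ satisfies

$$\|H(z+\alpha d(z))\|\le(1-\tau\eta\alpha)\|H(z)\|. \tag{2.4}$$

*Step 3.* Set $z^{k+1}=z^k+\lambda_kd(z^k)$, increase $k$ by one, and return to Step 1.

The method of [14] is the case

$$r(s)=\gamma\sqrt s\,\min\{\sigma,\sqrt s\}. \tag{2.5}$$

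Its statement takes $\beta=\sigma\mu_0$, while the computations in [14] correspond to $\beta=\mu_0$. Both choices are covered here. The further condition $\gamma\|H(z^0)\|<1$ of [14] is not needed.

Write $h_k=\|H(z^k)\|$. The first row of (2.3) gives

$$\mu_{k+1}=(1-\lambda_k)\mu_k+\lambda_k\,\beta\, r(h_k)/\sigma. \tag{2.6}$$

**Lemma 2.** *For every compact $K\subset R_{++}\times R^n$ there is $\bar\alpha\in(0,1]$ such that (2.4) holds for all $z\in K$ and $\alpha\in(0,\bar\alpha]$.*

*Proof.* The right side of (2.3) has norm at most $(1-\eta)\|H(z)\|$, so $d$ is bounded on $K$ by Lemma 1. Since $H'$ is uniformly continuous near $K$,

$$\|H(z+\alpha d(z))\|=\big\|(1-\alpha)H(z)+\alpha r(\|H(z)\|)\bar\mu\big\|+o(\alpha)\le(1-\eta\alpha)\|H(z)\|+o(\alpha)$$

as $\alpha\downarrow0$, uniformly on $K$. The claim follows because $\tau<1$ and $\|H(z)\|\ge\sigma\mu$ is bounded away from zero on $K$. □

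If $\mu_k>0$, then Step 1 is possible by Lemma 1, Step 2 is possible by Lemma 2 with $K=\{z^k\}$, and $\mu_{k+1}>0$ by (2.6). So the algorithm generates an infinite sequence, $\{h_k\}$ is decreasing, and $h_k\ge\sigma\mu_k>0$. In particular, the stopping test $H(z^k)=0$ of [14] is never met.

## 3. Convergence analysis

**Assumption 1.** $S$ is nonempty and bounded.

We need one compactness lemma. Its proof is the usual one for $P_0$-functions, as in [3] and [14, Lemma 5].

**Lemma 3.** *If $t>0$, then $K=\{z:\mu\ge\nu,\ \|H(z)\|\le c\}$ is compact for all $\nu,c>0$.*

*Proof.* The set $K$ is closed, and $\nu\le\mu\le c/\sigma$ on it. Suppose that it contains points $(\nu_j,w^j)$ with $\|w^j\|\to\infty$. Passing to a subsequence, assume that $\nu_j$ has a positive limit and that each coordinate of $w^j$ has a limit in $[-\infty,+\infty]$.

Obtain $y^j$ from $w^j$ by replacing with zero the coordinates whose limit is infinite. Then $\{y^j\}$ is bounded, so $\|F(y^j)\|\le M$ for some $M$. Along a further subsequence, Definition 1 gives a fixed $i$ with

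$$w_i^j\to\pm\infty,\qquad w_i^j\,\big(F_i(w^j)-F_i(y^j)\big)\ge0.$$

If $w_i^j\to+\infty$, then eventually $F_i(w^j)\ge-M$, and (2.2) gives

$$(\Phi_{\nu_j}(w^j))_i\ge\phi(\nu_j,w_i^j,-M)\to+\infty,$$

since the bracket in (2.1) tends to $-2M$ and the product term tends to $+\infty$.

If $w_i^j\to-\infty$, then eventually $F_i(w^j)\le M$, and

$$(\Phi_{\nu_j}(w^j))_i\le\phi(\nu_j,w_i^j,M)\to-\infty,$$

since the bracket tends to $-\infty$ and the product term tends to $0$. Both cases contradict $\|H\|\le c$. □

**Theorem 1.** *Let $t>0$ and let $\{z^k\}$ be generated by Algorithm 2.1.*

*(a) The sequences $\{\|H(z^k)\|\}$ and $\{\mu_k\}$ tend to zero. Every accumulation point of $\{z^k\}$ has the form $(0,\tilde x)$ with $\tilde x\in S$.*

*(b) Under Assumption 1, $\operatorname{dist}(x^k,S)\to0$. In particular, $\{z^k\}$ is bounded and has an accumulation point.*

*Proof.* (a) Suppose that $h_k\ge h>0$ for all $k$. By (2.6) and induction,

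$$\mu_k\ge\min\{\mu_0,\ \beta r(h)/\sigma\}>0.$$

Since $h_k\le h_0$, Lemma 3 places all iterates in one compact subset of $R_{++}\times R^n$. Lemma 2 then gives $\lambda_k\ge\delta\bar\alpha$, so $h_{k+1}\le(1-\tau\eta\delta\bar\alpha)h_k$ for all $k$, a contradiction. Hence $h_k\to0$. The other assertions follow from $\sigma\mu_k\le h_k$ and the continuity of $H$.

(b) Fix $x^*\in S$ and $\varepsilon>0$, and let $U$ be the bounded open set $\{x:\operatorname{dist}(x,S)<\varepsilon\}$. By (a), the functions

$$g_k(x)=\|\Phi_{\mu_k}(x)-\Phi_{\mu_k}(x^k)\|^2$$

converge uniformly on $\overline U$ to $\|\Phi_0(x)\|^2$. This limit vanishes at $x^*$ and has a positive minimum on $\partial U$. So for large $k$ we have $g_k(x^*)<\min_{\partial U}g_k$, and $g_k$ attains its minimum over $\overline U$ at some $y\in U$. At this interior point,

$$0=\nabla g_k(y)=2\,\Phi_{\mu_k}'(y)^T\big(\Phi_{\mu_k}(y)-\Phi_{\mu_k}(x^k)\big).$$

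By Lemma 1, nonsingularity gives $\Phi_{\mu_k}(y)=\Phi_{\mu_k}(x^k)$, and injectivity gives $x^k=y\in U$. As $\varepsilon$ was arbitrary, (b) follows. □

This completes the proof of the main theorem. We turn to the rate of convergence.

Let $\partial H(\tilde z)$ be Clarke's generalized Jacobian [1], the convex hull of the limits of $H'(z)$ as $z\to\tilde z$ through points of differentiability. Theorem 4 of [14] claims superlinear convergence and $\mu_{k+1}=o(\mu_k)$ when Assumption 1 holds and every matrix in $\partial H(\tilde z)$ is nonsingular at an accumulation point $\tilde z$. Its proof treats a constant multiple of $\|H(z^k)\|$ as $o(\|z^k-\tilde z\|)$. This gap cannot be filled.

**Proposition 1.** *Let $t>0$ and let $r$ be given by (2.5). Then $\mu_{k+1}\ge\gamma\beta\mu_k$ for all large $k$, and $\{z^k\}$ does not converge superlinearly.*

*Proof.* By Theorem 1(a), eventually $h_k\le\sigma^2$, and then $r(h_k)=\gamma h_k\ge\gamma\sigma\mu_k$. Since $\gamma\beta<1$, (2.6) gives $\mu_{k+1}\ge\gamma\beta\mu_k$. Any limit $\tilde z$ has first coordinate zero, so

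$$\|z^k-\tilde z\|\ge\mu_k\ge c(\gamma\beta)^k$$

for some $c>0$. Superlinear convergence would instead give $\|z^k-\tilde z\|=o(q^k)$ for every $q>0$. □

A smaller forcing term restores the rates. The argument is that of [8, 9, 10], with the required semismoothness estimate verified directly.

**Theorem 2.** *Let $t>0$ and $r(s)=\gamma s\min\{1,s\}$. Suppose that $\{z^k\}$ has an accumulation point $\tilde z$ at which every matrix in $\partial H(\tilde z)$ is nonsingular. Then:*

*(a) $\lambda_k=1$ for all large $k$;*

*(b) $z^k\to\tilde z$, $\|z^{k+1}-\tilde z\|=o(\|z^k-\tilde z\|)$ and $\mu_{k+1}=o(\mu_k)$;*

*(c) if $F'$ is locally Lipschitz, then $\|z^{k+1}-\tilde z\|=O(\|z^k-\tilde z\|^2)$ and $\mu_{k+1}=O(\mu_k^2)$.*

*Proof.* Let $z\to\tilde z$ with $\mu>0$, and put $e=z-\tilde z$. We write $\omega$ for any term that is $o(\|e\|)$ and, in case (c), $O(\|e\|^2)$. For a locally Lipschitz map $G$ that is differentiable where $\mu>0$, set

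$$E_G=G(z)-G(\tilde z)-G'(z)e.$$

We first show that $E_H=\omega$. The property $E_G=\omega$ holds for the coordinate functions and the $F_i$, and it passes to linear combinations. It passes to products, because

$$E_{fg}=f(z)E_g+g(z)E_f-(f(z)-f(\tilde z))(g(z)-g(\tilde z)).$$

It also passes from $f$ to $\sqrt{f^2+\mu^2}=\|u\|$, where $u=(f(z),\mu)$. Indeed, with $\tilde u=u(\tilde z)$,

$$E_{\|u\|}=\frac{u^TE_u}{\|u\|}+\left(\frac{u^T\tilde u}{\|u\|}-\|\tilde u\|\right).$$

The last term is zero if $\tilde u=0$, and otherwise it equals

$$-\frac{\|\tilde u\|}{2}\left\|\frac{u}{\|u\|}-\frac{\tilde u}{\|\tilde u\|}\right\|^2=O(\|e\|^2).$$

Since $H(\tilde z)=0$ by Theorem 1(a), we obtain $H(z)=H'(z)e+\omega$.

The matrices $H'(z)$ are bounded near $\tilde z$, and their limit points lie in $\partial H(\tilde z)$. Hence their inverses are bounded too. It follows that $\|H(z)\|$ and $\|e\|$ are each bounded by a constant multiple of the other. By (2.3),

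$$z+d(z)-\tilde z=H'(z)^{-1}\big[H'(z)e-H(z)+r(\|H(z)\|)\bar\mu\big]=\omega,$$

and so $\|H(z+d(z))\|=\omega=o(\|H(z)\|)$.

Thus, close enough to $\tilde z$, the unit step satisfies (2.4) and at least halves the distance to $\tilde z$. Some iterate is that close, so all later ones are. This proves (a) and the assertions about $z^k$.

Finally, $\mu_{k+1}=\beta\gamma h_k^2/\sigma$ for large $k$ by (2.6). The assertions about $\mu_k$ follow from $h_k=o(h_{k-1})$ and, in case (c), $h_k=O(h_{k-1}^2)$. □

We neither prove nor disprove the unit step assertion [14, Theorem 4(a)] for the original choice (2.5).

## 4. Examples

Both examples use the forcing term (2.5).

**Example 4.1 (the claimed rates fail).** Let $n=1$, $F(x)=x$ and $t>0$. Then $S=\{0\}$, and $z^k\to0$ by Theorem 1. Here

$$\Phi_\mu(x)=2x-|\mu|+t\,p(\mu,x)^2.$$

The gradient of the last term tends to zero at the origin, so

$$\partial H(0)=\left\{\begin{pmatrix}\sigma&0\\ s&2\end{pmatrix}:|s|\le1\right\}.$$

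All hypotheses of [14, Theorem 4] hold. By Proposition 1, its conclusions (b) and (c) fail from every starting point.

**Example 4.2 (Theorem 1 fails for $t=0$).** Let $n=2$, $t=0$ and

$$F(x)=(x_1,\ 1-16x_1+32x_1^2).$$

This is a $P_0$-function: in Definition 1 take $i=1$ if $x_1\ne y_1$, and $i=2$ otherwise. Also $S=\{0\}$, so Assumption 1 holds.

Choose $\sigma=\mu_0=\beta=1$, $\gamma=1/2$, $x^0=(1/2,1/4)$, and any $\delta,\tau\in(0,1)$. Then $H(z^0)=(1,0,0)$, so all the parameter conditions of [14] are met, and $h_k\le1$ for all $k$.

For $\mu>0$ the function $(\Phi_\mu(x))_1=2x_1-\mu$ is linear. It vanishes at $z^0$, so by (2.3) it vanishes at every iterate. Hence

$$F_2(x^k)=1-8\mu_k(1-\mu_k).$$

If $\mu_k\in[1/4,1/2]$, this gives $F_2(x^k)\le-1/2$. Since $\phi(\mu,a,b)<2b$ for $t=0$ and $\mu>0$, we would have $(\Phi_{\mu_k}(x^k))_2<-1$, contrary to $h_k\le1$. So $\mu_k$ never lies in $[1/4,1/2]$.

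On the other hand, $r(h_k)=h_k/2\ge\mu_k/2$, and (2.6) gives $\mu_{k+1}\ge\mu_k/2$. The sequence therefore cannot jump over that interval, and $h_k\ge\mu_k>1/2$ for all $k$.

The iterates are also unbounded. Otherwise they would lie in a compact subset of $R_{++}\times R^2$, and Lemma 2 would force $h_k\to0$ as in the proof of Theorem 1(a). Thus both parts of Theorem 1 fail for $t=0$.
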